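# On the extinction of agents that do not know they under-react

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massari (2020) shows that an agent who under-reacts to information survives on every path against an equally informed Bayesian. That agent knows that he under-reacts. I study how far this hypothesis can be weakened in a complete market with a constant aggregate endowment, a common CRRA utility and a common discount factor $\beta$. Under log utility it can be dropped. With risk aversion $\gamma>1$, any underestimate of one's own bias destroys the guarantee in some economy; so does full naivety when $\gamma<1$. For a fully naive agent with $\gamma>1$ and two models, there is a sharp threshold. He survives, whatever his initial wealth, on all paths with generic limiting frequencies on which Bayes' rule selects a given model if and only if $(2-1/\gamma)\chi^2\le(1-\beta)/\beta$, where $\chi^2$ is the divergence of the other model from the selected one. Above the threshold, if the truth is an i.i.d. mixture close to the selected model and under-reaction is strong enough, he vanishes almost surely from every initial wealth, although he is more accurate than the Bayesian.

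Keywords: under-reaction, naivety, misspecified learning, market selection.

JEL Classification: D53, D83, D91, G41

## 1 Introduction

A recent message of the market selection literature is that markets can reward a departure from Bayes' rule. Massari (2020, 2026) considers an agent whose new belief puts weight $\alpha\in(0,1)$ on the Bayesian posterior and weight $1-\alpha$ on his old belief. Against a Bayesian with the same finite set of models, this agent survives on every path. If the truth is a mixture of the models but not one of them, and $\alpha$ is small, he drives the Bayesian out (Theorems 3 and 4 of the 2020 version, whose numbering I use).

Following Epstein (2006), the agent in these results is self-aware: he saves and invests knowing how slowly his opinions will move. The natural improvement is to remove this hypothesis, because a person with a bias need not know that he has it. There is reason to hope that it can be done. Self-awareness has no effect on the sequence of next-period forecasts, and these forecasts normally decide survival among equally patient agents in bounded complete markets (Sandroni, 2000; Blume and Easley, 2006).

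In this paper I show where that improvement stops. I let the agent update with weight $\alpha$ while expecting to update with weight $\hat\alpha\ge\alpha$. He and the Bayesian have the same CRRA preferences, the aggregate endowment is constant, and both foresee prices correctly. There are three results.

1. With log utility, naivety is harmless. If $\gamma>1$ and $\hat\alpha>\alpha$, or if $\gamma<1$ and $\hat\alpha=1$, there are an economy and a path on which the agent vanishes although he is the more accurate one (Theorem 1).
2. With $\gamma>1$, $\hat\alpha=1$ and two models, the guarantee extends to paths with generic limiting frequencies exactly when $(2-1/\gamma)\chi^2\le(1-\beta)/\beta$. The threshold does not depend on $\alpha$ (Theorem 2).
3. Extinction is not confined to special paths or to poor agents. Take $\gamma>1$, $\hat\alpha=1$, linearly independent models, an i.i.d. mixture close to one model as the truth, and $\alpha$ small. The sign of an explicit quadratic form then decides who vanishes almost surely, from every initial wealth (Theorem 3). With three models the naive agent can be the one who vanishes at every discount factor (Corollary 1).

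The mechanism for $\gamma>1$ is saving. A trader who disagrees with prices expects to profit, and he consumes part of that profit in advance. A naive agent expects his opinions to move more than they do, so he overestimates his future trading opportunities. The resulting shortfall in saving recurs as long as his beliefs keep moving. These are also the circumstances in which under-reaction makes him more accurate than the Bayesian.

The closest work either studies forecasts alone or studies traders whose saving is not distorted by a wrong view of their own learning. Epstein et al. (2010), Orseau et al. (2017) and Bervoets et al. (2025) analyse the accuracy of the rule. Bottazzi et al. (2023) compare learning rules in an Arrow–Debreu economy, and Easley et al. (2025) compare growth-maximizing learners. It is known that saving can override accuracy when preferences differ (Blume and Easley, 1992; Yan, 2008) or are recursive (Borovička, 2020). Here they are identical and separable.

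Two modelling devices come from the study of present bias: the parameter $\hat\alpha$ follows O'Donoghue and Rabin (2001), and re-planning under correctly foreseen prices follows Borissov et al. (2022), who also find that log utility is special. The distinction between actual and anticipated updating is in Benjamin et al. (2016). I know of no earlier analysis of its effect on market selection.

## 2 The model

In each period $t\ge1$ a state is drawn from a finite set $\mathcal S$. A path is $\sigma=(\sigma_1,\sigma_2,\dots)$. Partial histories are called nodes and are written $n$ or $\sigma^t$. The root is $\varnothing$, and $nh$ is the node reached from $n$ after a string $h$ of length $|h|$. There are two agents, a Bayesian (B) and a non-Bayesian (NB).

**A1** Both agents have discount factor $\beta\in(0,1)$ and utility $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, or $u=\ln$ if $\gamma=1$.

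**A2** The aggregate endowment is $1$ at every node. Agent NB owns a share $\omega\in(0,1)$ of it.

Throughout, $a:=1/\gamma$ and $\rho:=(1-\beta)/\beta$.

### 2.1 Beliefs

The agents share a full-support prior $\mu_0$ on $\Theta=\{0,\dots,K-1\}$. Under model $\theta$, states are i.i.d. with a strictly positive law $\pi_\theta$. These laws are distinct, and $R:=\max_{\theta,\theta',s}\pi_\theta(s)/\pi_{\theta'}(s)$. For a belief $\mu$ and a weight $\lambda\in(0,1]$, the forecast and the updated belief are

$$p_\mu(s):=\sum_\theta\mu(\theta)\pi_\theta(s),\qquad U_\lambda(\mu,s)(\theta):=\mu(\theta)\Big(1-\lambda+\lambda\frac{\pi_\theta(s)}{p_\mu(s)}\Big).$$

An agent who holds $\mu$ and expects to update with weight $\lambda$ gives future strings the probabilities

$$m^\lambda_\mu(\varnothing):=1,\qquad m^\lambda_\mu(sh):=p_\mu(s)\,m^\lambda_{U_\lambda(\mu,s)}(h).$$

Bayes' rule is $\lambda=1$, and $m^1_\mu(h)=\sum_\theta\mu(\theta)\pi_\theta(h)$.

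**Definition 1.** *Agent B updates by $\mu^B_{ns}=U_1(\mu^B_n,s)$ and plans with $\lambda=1$. Agent NB updates by $\mu_{ns}=U_\alpha(\mu_n,s)$, where $\alpha\in(0,1)$, and plans with $\lambda=\hat\alpha\in[\alpha,1]$. He is **self-aware** if $\hat\alpha=\alpha$ and **fully naive** if $\hat\alpha=1$.*

The belief that NB expects to hold at $ns$ is $\hat\mu_{ns}:=U_{\hat\alpha}(\mu_n,s)$. The likelihoods of the agents' actual forecasts are $p^B:=m^1_{\mu_0}$ and $p^{NB}:=m^\alpha_{\mu_0}$. Neither depends on $\hat\alpha$. Along a path, the subscript $t$ stands for $\sigma^t$.

The last assumption keeps utilities and prices finite when risk aversion is low. It is void when $\gamma\ge1$.

**A3** If $\gamma<1$, then $\hat\alpha=1$, $\ \beta\sum_s\max_\theta\pi_\theta(s)<1$ and $\beta\Lambda<1$, where $\Lambda:=\max_{\theta,\theta'}\sum_s\pi_\theta(s)^a\pi_{\theta'}(s)^{1-a}$.

### 2.2 Equilibrium, accuracy and survival

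Markets are complete. Let $q(n)>0$ be summable state prices, $q(h|n):=q(nh)/q(n)$, and $Q(n):=\sum_hq(h|n)$. At node $n$, an agent with wealth $W$, belief $\mu$ and planning weight $\lambda$ solves

$$\max_{(c_h)}\ \sum_h\beta^{|h|}m^\lambda_\mu(h)u(c_h)\qquad\text{s.t.}\qquad\sum_hq(h|n)c_h\le W.$$

He consumes $c_\varnothing$ and enters node $ns$ with wealth $\sum_hq(h|ns)c_{sh}$. There he plans again, using the belief he actually holds.[^1]

[^1]: Agents are price takers. One can think of NB as a continuum of traders, each of whom sees the bias of the others but underestimates his own.

**Definition 2.** *An **equilibrium** consists of prices, wealths $W^i(n)$ and consumptions $c^i(n)$ generated in this way by optimal plans of finite utility, such that $W^{NB}(\varnothing)=\omega Q(\varnothing)$ and, at every node, $c^B+c^{NB}=1$ and $W^B+W^{NB}=Q$.*

A self-aware agent never revises his plan, so $\hat\alpha=\alpha$ gives an economy of the kind studied by Massari (2020).

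**Proposition 1.** *Under **A1–A3**, an equilibrium exists.*

I do not claim uniqueness. All results hold for every equilibrium.

**Definition 3.** *Agent $i$ **vanishes** on $\sigma$ if $c^i(\sigma^t)\to0$, and **survives** otherwise. Agent NB is **more accurate** on $\sigma$ if $\liminf_t\frac1t\ln\frac{p^{NB}(\sigma^t)}{p^B(\sigma^t)}>0$.*

**Proposition 2** (Massari, 2020, Theorem 1; see also Orseau et al., 2017, Theorem 1). *At every node, $p^{NB}(n)/p^B(n)\ge(\min_\theta\mu_0(\theta))^{1/\alpha}$.*

## 3 Relative consumption of NB and B

In this section I separate the reward for accuracy from the cost of re-planning. By the first-order conditions, the optimal plan at $n$ is

$$c_h=\frac{(1-\beta)W}{G^\lambda_n(\mu)}\Big(\frac{\beta^{|h|}m^\lambda_\mu(h)}{q(h|n)}\Big)^a,\qquad G^\lambda_n(\mu):=(1-\beta)\sum_h\big(\beta^{|h|}m^\lambda_\mu(h)\big)^aq(h|n)^{1-a}.\tag{1}$$

Thus $G^\lambda_n$ is a normalized wealth–consumption ratio. Write $G_n:=G_n^{\hat\alpha}$ and $z_n:=\ln(c^{NB}(n)/c^B(n))$.

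**Lemma 1.** *In every equilibrium,*

$$q(s|n)=\beta\,p_{\mu^B_n}(s)\Big(\frac{c^B(n)}{c^B(ns)}\Big)^\gamma,\tag{2}$$

$$z_\varnothing=\ln\frac{\omega}{1-\omega}+\ln\frac{G^1_\varnothing(\mu_0)}{G_\varnothing(\mu_0)},\qquad z_{ns}-z_n=a\ln\frac{p_{\mu_n}(s)}{p_{\mu^B_n}(s)}+\ln\frac{G_{ns}(\hat\mu_{ns})}{G_{ns}(\mu_{ns})}.\tag{3}$$

*Proof.* By (1), the wealth that NB carries into $ns$ satisfies

$$(1-\beta)W^{NB}(ns)=c^{NB}(n)\Big(\frac{\beta p_{\mu_n}(s)}{q(s|n)}\Big)^aG_{ns}(\hat\mu_{ns}).$$

Dividing by $G_{ns}(\mu_{ns})$ gives $c^{NB}(ns)$. In the same computation for B the two $G$ terms cancel, which gives (2). Taking ratios gives the second part of (3). The first part is (1) at the root. □

The last term of (3) is the effect of naivety. It depends on all future prices, but it simplifies when NB is poor and B has settled on model $0$. Let $\mathbb E$ denote expectation over a random string with law $(1-\beta)\beta^{|h|}\pi_0(h)$, and define

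$$g(\mu):=\mathbb E\Big[\Big(\frac{m_\mu^{\hat\alpha}(h)}{\pi_0(h)}\Big)^a\Big],\qquad S_T:=\sum_{t<T}\Big[a\ln\frac{p_{\mu_t}(\sigma_{t+1})}{\pi_0(\sigma_{t+1})}+\ln\frac{g(\hat\mu_{t+1})}{g(\mu_t)}\Big].$$

These quantities do not involve equilibrium prices.

**Lemma 2.** *Assume **A1–A3**, and let $\mu^B_t(0)\to1$ on $\sigma$.*

*(a) If $\liminf S_T/T>0$, then NB survives on $\sigma$ in every equilibrium.*

*(b) If $\limsup S_T/T<0$, then there is $\bar\omega>0$ such that NB vanishes on $\sigma$, exponentially fast, in every equilibrium with $\omega<\bar\omega$.*

Now let $K=2$ and identify a belief with its weight $w$ on model $1$. Put

$$r:=\frac{\pi_1}{\pi_0},\qquad\chi^2:=\sum_s\pi_0(s)(r(s)-1)^2,\qquad\ell(w):=-\ln(1-w).$$

Let $b(w,s):=wr(s)/(1-w+wr(s))$ be the Bayesian posterior and $\Delta_t:=b(w_t,\sigma_{t+1})-w_t$. Then $w_{t+1}=w_t+\alpha\Delta_t$. Since $p_w(s)/\pi_0(s)=(1-w)/(1-b(w,s))$,

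$$S_T=\sum_{t<T}\big[a\ell(w_t+\Delta_t)-a\ell(w_t)+\ln g(w_t+\hat\alpha\Delta_t)-\ln g(w_t)\big].\tag{4}$$

For a fully naive agent, the summand is $\Psi(w_t+\Delta_t)-\Psi(w_t)$ with $\Psi:=a\ell+\ln g$. The convexity of $\ell$ is what makes under-reaction profitable. The next lemma says exactly when it outweighs the concavity of $\ln g$.

**Lemma 3.** *Let $K=2$, $\gamma>1$ and $\hat\alpha=1$. If $(2-a)\chi^2\le\rho$, then $\Psi$ is strictly convex on $[0,1)$. Otherwise it is strictly concave on some interval $[0,\bar w]$.*

For partial naivety I use a local expansion.

**Lemma 4.** *Let $K=2$, $\gamma>1$ and $\hat\alpha^2\chi^2<\rho$. As $w\to0$,*

$$\ln g(w)=-\frac{a(1-a)}2\,\frac{\chi^2}{\rho-\hat\alpha^2\chi^2}\,w^2+o(w^2).$$

## 4 Agents' survival

I begin with pathwise results. For $K=2$, let $\phi:=\ln(1-\alpha+\alpha r)$.

**Definition 4.** *Let $K=2$. A path is **regular** if its state frequencies converge to some $P$ with $E_P\ln r<0$ and $E_P\phi\ne0$. It is **favourable** if, moreover, $E_P\phi>0$. **Naivety is fatal** if there are a favourable path and $\bar\omega>0$ such that NB vanishes on that path in every equilibrium with $\omega<\bar\omega$.*

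The condition $E_P\ln r<0$ says that Bayes' rule selects model $0$. Up to the labelling of the models, regularity excludes only two hyperplanes of frequencies. The condition $E_P\phi>0$ is the inequality in condition (4) of Massari (2020). On a favourable path NB is more accurate (Lemma 7), so by (3) he would drive B out if he were self-aware.

**Theorem 1.** *Assume **A1–A2** and fix $\alpha\in(0,1)$.*

*(a) If $\gamma=1$, then NB survives on every path, for every $K$ and $\hat\alpha$.*

*(b) If $\gamma>1$, $\hat\alpha>\alpha$ and $K=2$, then naivety is fatal whenever*

$$\hat\alpha^2\chi^2<\rho<\Big(\hat\alpha^2+(1-a)\frac{\hat\alpha(\hat\alpha-\alpha)}{1-\alpha}\Big)\chi^2.\tag{5}$$

*For every $\beta$, some pair of models on two states satisfies (5).*

*(c) If $\gamma<1$ and $\hat\alpha=1$, then there are a discount factor and two models on two states, satisfying **A3**, for which naivety is fatal.*

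Within the CRRA class, the every-path guarantee therefore extends to fully naive agents only under log utility. For $\gamma>1$, no underestimate of the bias is small enough to be safe in all economies.

The next theorem identifies the two-model economies in which full naivety is safe on regular paths.

**Theorem 2.** *Assume **A1–A2**, $\gamma>1$, $\hat\alpha=1$ and $K=2$, and fix any $\alpha\in(0,1)$. If*

$$\Big(2-\frac1\gamma\Big)\chi^2\le\frac{1-\beta}{\beta},\tag{6}$$

*then NB survives on every regular path, for every $\omega$ and in every equilibrium. If (6) fails, naivety is fatal.*

*Proof.* On regular paths $\mu^B_t(0)\to1$. If (6) fails, combine Lemmas 3, 7(b) and 2(b). If (6) holds and the path is favourable, combine Lemmas 3, 7(a) and 2(a).

On the remaining regular paths $E_P\phi<0$, so $w_t\to0$ exponentially by Lemma 6(a), and so does $\Delta_t$. By Lemma 5(c), the last terms of (3) then form an absolutely convergent series. Proposition 2 shows that $z_t$ is bounded below. □

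I now turn to i.i.d. states, arbitrary initial wealth and any number of models. For a probability $\nu$ on $\Theta\setminus\{0\}$, let

$$P_\epsilon:=(1-\epsilon)\pi_0+\epsilon\sum_i\nu_i\pi_i,\qquad H_{ij}:=\sum_s\frac{\pi_i(s)\pi_j(s)}{\pi_0(s)}-1.$$

With $i,j$ ranging over the support of $\nu$, define

$$\Gamma(\nu):=\sum_{i,j}\nu_i\nu_jH_{ij}-(1-a)\sum_{i,j}\nu_i\nu_j\frac{H_{ij}^2}{\rho-H_{ij}}$$

if all these $H_{ij}$ are below $\rho$, and $\Gamma(\nu):=-\infty$ otherwise. When $K=2$ and $\gamma>1$, we have $\Gamma<0$ exactly when (6) fails.

**Theorem 3.** *Assume **A1–A2**, $\gamma>1$ and $\hat\alpha=1$. Let the models be linearly independent and let $\Gamma(\nu)\ne0$. For every sufficiently small $\epsilon>0$ there are $\bar\alpha>0$ and a neighbourhood $\mathcal N$ of $P_\epsilon$ with the following property. If states are i.i.d. with law $P\in\mathcal N$ and $\alpha<\bar\alpha$, then for every $\omega$ and in every equilibrium, $P$-almost surely:*

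*(a) NB is more accurate;*

*(b) if $\Gamma(\nu)<0$, NB vanishes exponentially fast;*

*(c) if $\Gamma(\nu)>0$, B vanishes exponentially fast.*

**Corollary 1.** *For every $\gamma>1$ and $\beta\in(0,1)$ there are three models on three states, and an i.i.d. truth in their convex hull, such that for all small $\alpha$ the fully naive agent is more accurate and vanishes almost surely, for every $\omega$. The models can be arbitrarily close to each other.*

*Proof.* Let $\pi_0$ be uniform and let $e,f$ be orthonormal mean-zero functions in $L^2(\pi_0)$. For small $x>0$, put $\pi_{1,2}:=\pi_0(1\pm xe+x^3f)$ and $\nu:=(\frac12,\frac12)$. The models are linearly independent, $H_{11}=H_{22}=x^2+x^6$ and $H_{12}=-x^2+x^6$. Hence $\Gamma(\nu)=-(1-a)x^4/\rho+O(x^6)<0$. □

### Discussion

The law $P_\epsilon$ lies in the convex hull of the models and is not one of them. Theorem 4 of Massari (2020) therefore says that B vanishes against a self-aware agent with small $\alpha$. Theorem 3(b) gives the opposite outcome with the same preferences, endowments, data and forecasts. Only NB's view of himself has changed.

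The first sum in $\Gamma$ is the reward for accuracy. It measures the distance from the truth to B's model. The second sum is the cost of naivety. It measures how much NB expects to learn over his planning horizon. With two models both depend on the single number $\chi^2$, which produces the threshold (6). With three, B's model can be almost right while NB keeps weighing two alternatives whose errors nearly cancel. The reward is then negligible relative to the cost.

### 4.1 Example

Take the models of Massari (2020, Section 4.1): $\mathcal S=\{u,d\}$, $\pi_0(u)=.4$ and $\pi_1(u)=.7$. Then $\chi^2=3/8$, and (6) reads $\beta\le8\gamma/(14\gamma-3)$. At $\gamma=2$ the critical discount factor is $.64$.

If $\beta\ge8/11$, condition (6) fails for every $\gamma>1$. For $P(u)$ slightly above $.4$ and $\alpha$ small, a self-aware agent then takes over the market, while a fully naive one vanishes almost surely.

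A modest error can also matter. With $\gamma=2$, $\beta=.975$ and $\alpha=.2$, condition (5) holds for $\hat\alpha=.25$.

## 5 Conclusion

Outside log utility, accurate forecasts are not enough to protect an agent who under-reacts without knowing it. For $\gamma>1$, full naivety and two models, condition (6) is the exact limit of the survival guarantee on regular paths. I have not determined what happens on non-regular paths when (6) holds, nor the almost sure outcome for general mixtures and moderate $\alpha$ when it fails.

## 6 Appendix

Below, $C$ denotes a positive constant that may change from line to line.

**Lemma 5.** *Under **A1–A3** there are $D<\infty$ and $\zeta<1$, depending only on $\beta$, $\gamma$ and the models, such that the following hold in every equilibrium, for all $\mu$ and $\lambda\in\{\hat\alpha,1\}$. They also hold if the economy is truncated at a final date.*

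*(a) $|z_\varnothing-\ln\frac\omega{1-\omega}|\le D$ and $|z_{ns}-z_n|\le D$.*

*(b) Strings with $|h|\ge k$ contribute at most $D\zeta^k$ to $Q(n)$ and at most $D\zeta^k/c^B(n)$ to $G^\lambda_n(\mu)$.*

*(c) If $\gamma\ge1$, they contribute at most $\beta^k$ to $G_n^\lambda(\mu)$. Moreover, $1-\beta\le G^\lambda_n\le1$ and $|G^1_n(\mu)-G^1_n(\mu')|\le\|\mu-\mu'\|_1^a$.*

*Proof.* Let $\gamma\ge1$. Hölder's inequality gives $G^\lambda_n(\mu)\le((1-\beta)Q(n))^{1-a}$. By (1) and market clearing,

$$(1-\beta)Q(n)=c^B(n)G^1_n(\mu^B_n)+c^{NB}(n)G_n(\mu_n)\le((1-\beta)Q(n))^{1-a}.$$

Hence $(1-\beta)Q(n)\le1$, and so $\sum_sq(s|n)Q(ns)=Q(n)-1\le\beta Q(n)$. Iterating gives $\sum_{|h|\ge k}q(h|n)\le\beta^k/(1-\beta)$. Hölder's inequality now bounds the tail of $G_n^\lambda$ by $\beta^k$, and the empty string gives $G_n^\lambda\ge1-\beta$.

The last bound in (c) follows from $|x^a-y^a|\le|x-y|^a$, Hölder's inequality and $\sum_{|h|=k}|m^1_\mu(h)-m^1_{\mu'}(h)|\le\|\mu-\mu'\|_1$. Part (a) follows from (3) and (c).

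Let $\gamma<1$, and write $\underline\pi(s)$ and $\bar\pi(s)$ for the minimum and maximum of $\pi_\theta(s)$ over $\theta$. The ratio $\hat\mu_{ns}(\theta)/\mu_{ns}(\theta)$ lies between $1$ and $\pi_\theta(s)/p_{\mu_n}(s)$. Since $m^1_\mu$ is linear in $\mu$, (3) gives

$$\big(\underline\pi(s)/p_{\mu^B_n}(s)\big)^a\le e^{z_{ns}-z_n}\le\big(\bar\pi(s)/p_{\mu^B_n}(s)\big)^a.$$

Together with $z_\varnothing=\ln\frac\omega{1-\omega}$, this proves (a). The ratio $c^B(n)/c^B(ns)$ is an average of $1$ and $e^{z_{ns}-z_n}$. So (2) gives $q(s|n)\le\beta\bar\pi(s)$, which bounds the tail of $Q$ by **A3**. Again by (2), the terms of length $k$ in $G^1_n(\mu)$ sum to

$$(1-\beta)\beta^k\sum_{|h|=k}m^1_\mu(h)^a\,m^1_{\mu^B_n}(h)^{1-a}\Big(\frac{c^B(nh)}{c^B(n)}\Big)^{1-\gamma}\le\frac{(\beta\Lambda)^k}{c^B(n)},$$

because $x^ay^{1-a}$ is jointly convex for $a>1$. □

### Proof of Proposition 1

Truncate the economy at date $\bar t$. Given any vector $z=(z_n)$, put $c^B:=1/(1+e^z)$ and $c^{NB}:=1-c^B$. Define prices by (2), the functions $G$ by (1), and a new vector $z'$ recursively by (3). Any two planning probabilities of the same string differ by a factor of at most $R^{\bar t}$. The continuous map $z\mapsto z'$ therefore has bounded range, and Brouwer's theorem gives a fixed point.

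At the fixed point, define wealths by (1) with $h=\varnothing$. By (2), (3) and the computation in Lemma 1, these are the wealths carried forward by the optimal plans. Thus $W^i(n)=c^i(n)+\sum_sq(s|n)W^i(ns)$, and backward induction gives $W^B+W^{NB}=Q$. The first part of (3) gives the required initial shares. This is an equilibrium of the truncated economy.

Let $\bar t\to\infty$. By Lemma 5(a), a subsequence of the vectors $z$ converges at every node. By Lemma 5(b), the series defining $Q$ and $G$ converge to the corresponding finite series at the limit prices. All equilibrium identities pass to the limit, and the plans (1) are optimal by concavity. □

### Proof of Lemma 2

By (2), $q(h|n)=\beta^{|h|}m^1_{\mu^B_n}(h)(c^B(n)/c^B(nh))^\gamma$. By Lemma 5(a), for fixed $h$ this tends to $\beta^{|h|}\pi_0(h)$ as $z_n\to-\infty$ and $\mu^B_n(0)\to1$, uniformly over equilibria. The function $g$ is $G_n$ evaluated at these limit prices. By Lemma 5(b), $g$ is bounded and $G_n\to g$ uniformly in $\mu$. Both are at least $1-\beta$.

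Define

$$e_t:=\ln\frac{G_{\sigma^t}(\hat\mu_t)}{G_{\sigma^t}(\mu_t)}-\ln\frac{g(\hat\mu_t)}{g(\mu_t)}.$$

By (3) and Lemma 5(a), the $e_t$ are uniformly bounded. By the first paragraph, for each $\delta>0$ there are $t_0$ and $\bar z$, independent of $\omega$ and of the equilibrium, such that $|e_t|\le\delta$ whenever $t>t_0$ and $z_{t-1}\le\bar z$.

The ratio $\pi_0(\sigma^T)/p^B(\sigma^T)=\mu^B_T(0)/\mu_0(0)$ has a positive limit, and $\ln g$ is bounded. Summing (3) therefore gives

$$z_T=z_0+S_T+\sum_{t\le T}e_t+O(1),$$

where the $O(1)$ term does not depend on the equilibrium.

(a) If NB vanished, then $e_t\to0$ and $\liminf z_T/T>0$, a contradiction.

(b) Choose $\delta>0$ with $S_T\le C-2\delta T$ for all $T$. As long as $z_0,\dots,z_{T-1}\le\bar z$, we have $z_T\le z_0+C'-\delta T$ for a fixed $C'\ge0$. For small $\omega$, Lemma 5(a) gives $z_0+C'\le\bar z$. The bound then holds for all $T$ by induction. □

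### Proof of Lemma 3

Let $L:=\pi_1(h)/\pi_0(h)$ and $Z:=L-1$, so that $g(w)=\mathbb E(1+wZ)^a$. This function is continuous on $[0,1]$. We have $\mathbb EZ=0$ and

$$V:=\mathbb EZ^2=(1-\beta)\sum_k\beta^k\big((1+\chi^2)^k-1\big).$$

This equals $\chi^2/(\rho-\chi^2)$ if $\chi^2<\rho$ and is infinite otherwise. So $(2-a)\chi^2\le\rho$ is equivalent to $(1-a)V\le1$.

For $w\in(0,1)$, put $X:=1+\frac w{1-w}L>1$ and $A:=\mathbb EX^a>1$. We may differentiate under the expectation because $|Z|/(1+wZ)\le\max\{1/w,1/(1-w)\}$. This gives

$$\frac{(1-w)^2}{a}\Psi''(w)=1-(1-a)\frac{\mathbb E[Z^2X^{a-2}]}{A}-a\frac{(\mathbb E[ZX^{a-1}])^2}{A^2}.\tag{7}$$

Suppose $(1-a)V>1$. As $w\to0$, $A\to1$ and $\liminf\mathbb E[Z^2X^{a-2}]\ge V$ by Fatou's lemma. So (7) is negative near $0$.

Suppose $(1-a)V\le1$. Then $(1-a)\mathbb E[Z^2X^{a-2}]\le1$. Also,

$$(1-X^{a-1})^2\le1-X^{a-1}\le(1-a)\ln X\le\frac{1-a}a(X^a-1).$$

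Using $\mathbb EZ=0$ and the Cauchy–Schwarz inequality,

$$a(\mathbb E[ZX^{a-1}])^2=a(\mathbb E[Z(1-X^{a-1})])^2\le(1-a)V(A-1)\le A-1.$$

Hence (7) is at least $1-1/A-(A-1)/A^2=(1-1/A)^2>0$. □

### Proof of Lemma 4

Write $v_s:=1+w(r(s)-1)$ and $\hat w_s:=w+\hat\alpha(b(w,s)-w)$. Splitting off the first state of the string gives $g(w)=1-\beta+\beta\sum_s\pi_0(s)v_s^ag(\hat w_s)$. So $f:=1-g$ solves

$$f(w)=\beta\Big(1-\sum_s\pi_0(s)v_s^a\Big)+\beta\sum_s\pi_0(s)v_s^af(\hat w_s).$$

Since $\sum_s\pi_0(s)v_s^a\le1$, the right side is a contraction on bounded functions. Its iterates $f_j$ from $f_0=0$ take values in $[0,1]$ and converge to $f$.

For $w>0$, the function $F:=f/w^2$ solves $F(w)=k(w)+\sum_sk_s(w)F(\hat w_s)$, where

$$k(w):=\frac{\beta}{w^2}\Big(1-\sum_s\pi_0(s)v_s^a\Big),\qquad k_s(w):=\beta\pi_0(s)v_s^a\Big(\frac{\hat w_s}w\Big)^2.$$

The function $k$ is bounded. As $w\to0$, it tends to $k_*:=\beta a(1-a)\chi^2/2$, while $\sum_sk_s(w)\to\tau:=\beta(1+\hat\alpha^2\chi^2)<1$.

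Choose $\tau'<1$ and $w'>0$ with $\sum_sk_s\le\tau'$ on $(0,w']$. By induction, $f_j/w^2\le\max\{w'^{-2},\sup k/(1-\tau')\}$ for all $j$. So $F$ is bounded. As $w\to0$, we then have $\limsup F\le k_*+\tau\limsup F$ and $\liminf F\ge k_*+\tau\liminf F$. Hence $F\to k_*/(1-\tau)$, which is the claim. □

**Lemma 6.** *Let $K=2$.*

*(a) On a regular path with $E_P\phi<0$, $w_t\to0$ exponentially.*

*(b) On a favourable path there is $w_*>0$ such that the periods with $w_t\ge w_*$ and $r(\sigma_{t+1})\neq1$ have positive lower density.*

*(c) For every $\bar w>0$ there is a favourable path with $r(\sigma_t)\ne1$ for all $t$ and $0<\liminf w_t\le\limsup w_t<\bar w$.*

*Proof.* Let $y_t:=\ln\frac{w_t}{1-w_t}$ and $x_t:=r(\sigma_{t+1})-1$. The updating rule gives

$$y_{t+1}-y_t=\ln\Big(1+\frac{\alpha x_t}{1+(1-\alpha)w_tx_t}\Big)\le\phi(\sigma_{t+1})-\frac{w_tx_t^2}{C},\tag{8}$$

$$\ln\frac{w_{t+1}}{w_t}=\ln\Big(1-\alpha+\alpha\frac{1+x_t}{1+w_tx_t}\Big)\ge\phi(\sigma_{t+1})-Cw_t|x_t|.\tag{9}$$

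Both inequalities are equalities at $w_t=0$ and follow by differentiating in $w_t$. Summing (8) proves (a). Summing (9) and using $w_T\le1$ gives $\liminf\frac1T\sum_{t<T}w_t|x_t|>0$ on favourable paths, which proves (b).

For (c), pick states with $r(s_+)>1>r(s_-)$ and a small $\eta\in(0,\phi(s_+))$. Let $\Phi_t:=\sum_{\tau\le t}\phi(\sigma_\tau)-\eta t$. Choose $\sigma_{t+1}=s_+$ if $\Phi_t\le0$, and $\sigma_{t+1}=s_-$ otherwise. Then $|\Phi_t|\le\bar\Phi:=\phi(s_+)-\phi(s_-)$. So the frequencies converge to some $P$ with $E_P\phi=\eta$.

By strict concavity of the logarithm, $\phi(s_\pm)>\alpha\ln r(s_\pm)$. Hence $E_P\ln r<0$ for small $\eta$, and the path is favourable.

By (8), the increments of $y_t-\Phi_t$ are at most $\eta-w_t/C$, with $C$ independent of $\eta$. Let $\bar y$ be the log-odds of $2C\eta$. The increment is at most $-\eta$ whenever $y_t-\Phi_t\ge\bar y+\bar\Phi$. Hence $\limsup y_t\le\bar y+2\bar\Phi+\eta$, which tends to $-\infty$ as $\eta\to0$.

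By (9), the increments of $\ln w_t-\Phi_t$ are at least $\eta-Cw_t$. They are bounded below, and positive when $w_t$ is small. So $w_t$ is bounded away from $0$. □

The next lemma extends the concavity step in Lemma 2 of Massari (2020) from the logarithm to other functions.

**Lemma 7.** *Let $K=2$ and $F=\kappa\ell+\psi$, where $\kappa>0$ and $\psi$ is continuous on $[0,1]$. Put $S_T^F:=\sum_{t<T}[F(w_t+\Delta_t)-F(w_t)]$.*

*(a) If $F$ is strictly convex on $[0,1)$, then $\liminf S^F_T/T>0$ on every favourable path. In particular, NB is more accurate on such paths.*

*(b) If $F$ is strictly concave on some $[0,\bar w]$, then $\limsup S^F_T/T<0$ on some favourable path.*

*Proof.* With $b=b(w,s)$, let $J(w,s):=(1-\alpha)F(w)+\alpha F(b)-F((1-\alpha)w+\alpha b)$. Then

$$\alpha S^F_T=F(w_T)-F(w_0)+\sum_{t<T}J(w_t,\sigma_{t+1}).$$

(a) Here $F$ is bounded below and $J\ge0$. If $r(s)\ne1$, then $J(\cdot,s)$ is positive and continuous on $(0,1)$. As $w\to1$ it tends to $\kappa[\ln(1-\alpha+\alpha/r(s))+\alpha\ln r(s)]>0$. So it is bounded away from $0$ on $[w_*,1)$, and Lemma 6(b) gives the claim. For the last sentence, note that $S^\ell_T=\ln(p^{NB}(\sigma^T)/\pi_0(\sigma^T))$ and that $\pi_0(\sigma^T)/p^B(\sigma^T)$ has a positive limit.

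(b) Take the path of Lemma 6(c) with $\bar w/R$ in place of $\bar w$. Eventually $w_t$ stays in a compact subset of $(0,\bar w/R]$, and $b\le Rw_t\le\bar w$. So $F(w_T)$ is bounded, and $J(w_t,\sigma_{t+1})$ is eventually below a negative constant. □

### Proof of Theorem 1

(a) If $a=1$, then $G_n\equiv1$. By (3) and Proposition 2, $z_t$ is bounded below.

(b) Since $w_{t+1}=w_t+\alpha\Delta_t$, for every $\lambda$ we have

$$(w_t+\lambda\Delta_t)^2-w_t^2=\frac\lambda\alpha(w_{t+1}^2-w_t^2)+\lambda(\lambda-\alpha)\Delta_t^2.$$

Insert $\ell(w)=w+w^2/2+o(w^2)$ and Lemma 4 into (4), and use this identity with $\lambda=1$ and $\lambda=\hat\alpha$. Apart from constant multiples of $w_{t+1}-w_t$ and $w_{t+1}^2-w_t^2$, which telescope, the summand is

$$\frac a2\Big[1-\alpha-(1-a)\frac{\hat\alpha(\hat\alpha-\alpha)\chi^2}{\rho-\hat\alpha^2\chi^2}\Big]\Delta_t^2+o(w_t^2).$$

The bracket is negative by (5). When $r(\sigma_{t+1})\ne1$ and $w_t\le\frac12$, we have $|\Delta_t|\ge w_t/C$. On the path of Lemma 6(c) with $\bar w$ small, the displayed expression is therefore eventually below a negative constant. Lemma 2(b) applies.

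For $\pi_1=(\frac12,\frac12)$ and $\pi_0=(x,1-x)$, the value of $\chi^2$ ranges over $(0,\infty)$ as $x$ ranges over $(0,\frac12)$. So (5) can be met for every $\beta$.

(c) Take the same models, with $x$ so small that $\sum_s\pi_1(s)^a\pi_0(s)^{1-a}>2^a$. We have $\sum_s\pi_0(s)^a\pi_1(s)^{1-a}\le2^{a-1}$ and $\sum_s\max_\theta\pi_\theta(s)\le2$. So the first sum is $\Lambda$, and **A3** holds for all $\beta<1/\Lambda$. Fix a path from Lemma 6(c); it does not depend on $\beta$.

Let $L:=\pi_1(h)/\pi_0(h)$ and $N:=(\mathbb EL^a)^{1/a}=\big(\frac{1-\beta}{1-\beta\Lambda}\big)^{1/a}$. By Minkowski's inequality, $wN\le g(w)^{1/a}\le1+wN$. Write $b_t:=w_t+\Delta_t$. Since $p_{w_t}(\sigma_{t+1})/\pi_0(\sigma_{t+1})=r(\sigma_{t+1})w_t/b_t$, the summand of $S_T$ is at most

$$a\ln r(\sigma_{t+1})+a\ln\Big(1+\frac1{b_tN}\Big).$$

Now $b_t\ge w_t/R$ is bounded away from $0$, $E_P\ln r<0$, and $N\to\infty$ as $\beta\uparrow1/\Lambda$. For $\beta$ close to $1/\Lambda$, Lemma 2(b) applies. □

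### Proof of Theorem 3

Here NB may be rich enough to move prices, so Lemma 2 is not sufficient. I first study the limit in which beliefs do not move, at any distribution of wealth.

Let $\mu^\epsilon$ put weight $1-\epsilon$ on model $0$ and $\epsilon\nu_i$ on model $i$, so that $p_{\mu^\epsilon}=P_\epsilon$. Let $b_s:=U_1(\mu^\epsilon,s)$. An **$\epsilon$-frozen economy** is a family of numbers $c_n\in[0,1]$ and $d(n,s)\in[-D,D]$ such that

$$c_{ns}=\frac{c_ne^{d(n,s)}}{1-c_n+c_ne^{d(n,s)}},\qquad d(n,s)=a\ln\frac{P_\epsilon(s)}{\pi_0(s)}+\ln\frac{G_{ns}(b_s)}{G_{ns}(\mu^\epsilon)}.\tag{10}$$

Here $G$ is computed from the prices

$$q(s|n)=\beta\pi_0(s)\big(1-c_n+c_ne^{d(n,s)}\big)^\gamma\tag{11}$$

and is required to satisfy the bounds of Lemma 5(c). These are equations (2) and (3) with fixed beliefs, where $c_n$ is NB's consumption and $d(n,s)$ is the increment of $z$.

**Lemma 8.** *As $\epsilon\to0$, uniformly over $\epsilon$-frozen economies,*

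$$\epsilon^{-2}\sum_sP_\epsilon(s)\,d(\varnothing,s)\to\frac a2\,\Gamma(\nu).$$

*Proof.* All estimates are uniform over frozen economies. Define

$$r_i:=\frac{\pi_i}{\pi_0},\qquad\xi(s):=\sum_i\nu_i(r_i(s)-1),\qquad Z_i(h):=\frac{\pi_i(h)}{\pi_0(h)}-1,$$

$$\bar Z:=\sum_i\nu_i|Z_i|,\qquad Y_s:=\sum_i\nu_i(r_i(s)-1)Z_i.$$

Given $|h|$, the mean of $Z_i$ is $0$ and the mean of $\bar Z$ is at most $2$. So $\mathbb EY_s=0$, and $(1+\bar Z)e^{\delta|h|}$ is integrable for small $\delta>0$. Write

$$G_n(\mu)=\mathbb E[L_\mu^aM_n],\qquad L_\mu:=1+\sum_{i\ge1}\mu(i)Z_i,\qquad M_n(h):=\Big(\frac{q(h|n)}{\beta^{|h|}\pi_0(h)}\Big)^{1-a}.$$

Let $X_s:=L_{b_s}^a-L_{\mu^\epsilon}^a$. We have $b_s(i)=\epsilon\nu_ir_i(s)/(1+\epsilon\xi(s))$ for $i\geq1$, and $L_{b_s},L_{\mu^\epsilon}\ge\frac12$ for small $\epsilon$. Hence $|X_s|\le C\epsilon\bar Z$, and $X_s/\epsilon\to aY_s$ for each $h$.

*Step 1: consumption to first order.* Since $\|b_s-\mu^\epsilon\|_1=O(\epsilon)$, (10) and Lemma 5(c) give $\sup|d|=O(\epsilon^a)$. By (11),

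$$|\ln M_n(h)|\le(\gamma-1)\,|h|\sup|d|.\tag{12}$$

Dominated convergence now gives, uniformly in $n$,

$$G_{ns}(b_s)-G_{ns}(\mu^\epsilon)=\mathbb E[X_sM_{ns}]=a\epsilon\,\mathbb EY_s+o(\epsilon)=o(\epsilon).$$

Returning to (10), we get $d(n,s)=a\epsilon\xi(s)+o(\epsilon)$, uniformly in $n$.

*Step 2: prices to first order.* By Step 1, $|c_h-c_\varnothing|\le C\epsilon|h|$. For each fixed $h=h_1h_2\cdots$, and for both $n=\varnothing$ and $n=s$, (11) gives

$$\ln M_n(h)=(1-a)\,c_\varnothing\,\epsilon\sum_j\xi(h_j)+o(\epsilon).$$

Thus $(M_s-M_\varnothing)/\epsilon\to0$ for each $h$. By (12), its absolute value is at most $C|h|e^{C\epsilon|h|}$. Dominated convergence gives $\mathbb E[X_sM_s]=\mathbb E[X_sM_\varnothing]+o(\epsilon^2)$.

By (12) and $|L^a_{\mu^\epsilon}-1|\le C\epsilon\bar Z$, we also have $G_s(\mu^\epsilon)=1+O(\epsilon)$. Since $\mathbb E[X_sM_s]=o(\epsilon)$,

$$\ln\frac{G_s(b_s)}{G_s(\mu^\epsilon)}=\mathbb E[X_sM_\varnothing]+o(\epsilon^2).\tag{13}$$

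*Step 3: averaging over the next state.* Because $\sum_sP_\epsilon(s)b_s=\mu^\epsilon$, the linear terms in the Taylor expansion of $\bar X:=\sum_sP_\epsilon(s)X_s$ cancel. Hence $-C\epsilon^2\bar Z^2\le\bar X\le0$, and for each $h$,

$$\epsilon^{-2}\bar XM_\varnothing\to-\frac{a(1-a)}2\sum_s\pi_0(s)Y_s^2.$$

A direct computation gives

$$\mathbb E\sum_s\pi_0(s)Y_s^2=(1-\beta)\sum_k\beta^k\sum_{i,j}\nu_i\nu_jH_{ij}\big((1+H_{ij})^k-1\big).$$

Every term is nonnegative, since $H_{ij}>-1$. If some $H_{ij}\ge\rho$ on the support of $\nu$, the sum is infinite, and Fatou's lemma gives $\epsilon^{-2}\mathbb E[\bar XM_\varnothing]\to-\infty$. Otherwise the sum equals $\sum\nu_i\nu_jH_{ij}^2/(\rho-H_{ij})$. In that case $\bar Z^2e^{\delta|h|}$ is integrable for small $\delta$, and dominated convergence applies.

Finally, $\sum_sP_\epsilon(s)\ln\frac{P_\epsilon(s)}{\pi_0(s)}=\frac{\epsilon^2}2\sum\nu_i\nu_jH_{ij}+o(\epsilon^2)$. Combining this with (10) and (13) proves the lemma. □

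I now prove the theorem for $\Gamma(\nu)<0$. For $\Gamma(\nu)>0$, apply the same argument to $-z$. Write $\mathrm{KL}$ for relative entropy. For all small $\epsilon$, model $0$ is the unique minimizer of $\mathrm{KL}(P_\epsilon\|\pi_\theta)$, and by Lemma 8 there is $\kappa>0$ with $\sum_sP_\epsilon(s)d(\varnothing,s)\le-2\kappa$ in every $\epsilon$-frozen economy. Fix such an $\epsilon$.

*The drift near the frozen limit.* I claim that there is $\eta>0$ such that, at any node of any equilibrium,

$$\max\big\{\alpha,\ \|P-P_\epsilon\|_1,\ \|\mu_n-\mu^\epsilon\|_1,\ 1-\mu^B_n(0)\big\}\le\eta\ \Longrightarrow\ \sum_sP(s)(z_{ns}-z_n)\le-\kappa.\tag{14}$$

If not, take counterexamples with $\eta\to0$ and re-root each at the offending node. By Lemma 5(a), along a subsequence the consumptions and the increments of $z$ converge at every node. At each fixed node, NB's belief tends to $\mu^\epsilon$ and B's tends to the point mass on model $0$. By (2), prices tend to (11). The tail bound in Lemma 5(c) lets $G$, its bounds and (3) pass to the limit. The limit is an $\epsilon$-frozen economy with $\sum_sP_\epsilon(s)d(\varnothing,s)\ge-\kappa$, a contradiction.

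*Beliefs are usually near the frozen limit.* This step is a standard regret estimate (see Orseau et al., 2017; Bervoets et al., 2025, prove a related concentration result). Let $\alpha\le\frac12$. From $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$,

$$\ln\frac1{\mu_0(\theta)}\ge\ln\frac{\mu_T(\theta)}{\mu_0(\theta)}\ge\alpha\sum_{t<T}\Big(\frac{\pi_\theta(\sigma_{t+1})}{p_{\mu_t}(\sigma_{t+1})}-1\Big)-\alpha^2R^2T.$$

Average over $\theta$ with weights $\mu^\epsilon$ and use $y-1\ge\ln y$. This gives

$$\ln\frac{P_\epsilon(\sigma^T)}{p^{NB}(\sigma^T)}\le\alpha R^2T+O(1).\tag{15}$$

By the strong law for bounded martingale differences, $P$-almost surely,

$$\limsup_T\frac1T\sum_{t<T}\mathrm{KL}(P\|p_{\mu_t})\le\mathrm{KL}(P\|P_\epsilon)+\alpha R^2.$$

Linear independence gives $\|\mu-\mu^\epsilon\|_1\le C\|p_\mu-P_\epsilon\|_1$. By Pinsker's and Markov's inequalities, we can therefore choose $\mathcal N$ and $\bar\alpha$ so that the periods with $\|\mu_t-\mu^\epsilon\|_1>\eta$ have upper density at most $\kappa/(2(\kappa+D))$ almost surely. Shrink them so that $\bar\alpha\le\eta$ and, for all $P\in\mathcal N$, $\|P-P_\epsilon\|_1\le\eta$ and model $0$ is the unique minimizer of $\mathrm{KL}(P\|\pi_\theta)$. Then $\mu^B_t(0)\to1$ almost surely.

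*Conclusion.* By (14), the conditional drift of $z_t$ is eventually at most $-\kappa$ outside those periods. In them it is at most $D$. The martingale strong law gives $\limsup z_T/T\le-\kappa/2$ almost surely, so NB vanishes exponentially fast.

For part (a), (15) gives, almost surely,

$$\liminf_T\frac1T\ln\frac{p^{NB}(\sigma^T)}{p^B(\sigma^T)}\ge\mathrm{KL}(P\|\pi_0)-\mathrm{KL}(P\|P_\epsilon)-\alpha R^2.$$

Since $P_\epsilon\ne\pi_0$, the right side is positive after a further shrinking of $\mathcal N$ and $\bar\alpha$. □

## References

Benjamin, D. J., Rabin, M., and Raymond, C. (2016). A model of nonbelief in the law of large numbers. *Journal of the European Economic Association*, 14(2):515–544.

Bervoets, S., Faure, M., and Renou, L. (2025). Non-Bayesian learning in misspecified models. arXiv:2503.18024.

Blume, L. and Easley, D. (1992). Evolution and market behavior. *Journal of Economic Theory*, 58:9–40.

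Blume, L. and Easley, D. (2006). If you're so smart, why aren't you rich? Belief selection in complete and incomplete markets. *Econometrica*, 74:929–966.

Borissov, K., Pakhnin, M., and Wendner, R. (2022). General equilibrium and dynamic inconsistency. CESifo Working Paper 9846.

Borovička, J. (2020). Survival and long-run dynamics with heterogeneous beliefs under recursive preferences. *Journal of Political Economy*, 128(1):206–251.

Bottazzi, G., Giachini, D., and Ottaviani, M. (2023). Market selection and learning under model misspecification. *Journal of Economic Dynamics and Control*, 156:104739.

Easley, D., Kolumbus, Y., and Tardos, É. (2025). Markets with heterogeneous agents: Dynamics and survival of Bayesian vs. no-regret learners. arXiv:2502.08597.

Epstein, L. G. (2006). An axiomatic model of non-Bayesian updating. *Review of Economic Studies*, 73(2):413–436.

Epstein, L. G., Noor, J., and Sandroni, A. (2010). Non-Bayesian learning. *The B.E. Journal of Theoretical Economics*, 10(1), Article 3.

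Massari, F. (2020). On the survival of agents that under-react to information. Working paper, Bocconi University, June 19.

Massari, F. (2026). Under-reaction: Irrational behavior or robust response to model misspecification? *Economic Theory*, 81:1229–1253.

O'Donoghue, T. and Rabin, M. (2001). Choice and procrastination. *Quarterly Journal of Economics*, 116(1):121–160.

Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*. arXiv:1901.02230.

Sandroni, A. (2000). Do markets favor agents able to make accurate predictions? *Econometrica*, 68(6):1303–1341.

Yan, H. (2008). Natural selection in financial markets: Does it work? *Management Science*, 54(11):1935–1950.
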